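# Which Round Gets the Wrong Arm? Sharp Per-Round Error Rates for Reward-Maximizing Bandit Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret suggests that a bandit policy selects an inferior arm in round $t$ with probability $O(1/t)$. Cho et al. (2025) base their approach to good arm identification on this property and give MOSS-anytime as an example. We ask which policies have it. We first show that every consistent deterministic monotone index policy fails on almost every Bernoulli bandit: infinitely many rounds have error probability at least $t^{-1/2-o(1)}$. We then compute the exact error exponent of MOSS-anytime for bounded rewards consisting of atoms and a density. The exponent takes every value in $[1/2,1]$, and the $O(1/t)$ property has a sharp threshold set by the atoms of the inferior arms. Finally, we give a randomized policy that has the property with the optimal constant, uniformly over all bounded reward processes with fixed conditional means.

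## 1 Introduction

A multi-armed bandit policy is usually judged by its regret, a total over all rounds. A participant in an adaptive study, however, takes part in a single round. The relevant quantity for participant $t$ is the probability $p_t=\mathbb P(A_t\ne a^*)$ of not receiving the best arm $a^*$.

This quantity is central to the work of Cho et al. (2025) on good arm identification (GAI). Their analysis pairs a sequential test with a horizon-free sampling policy that satisfies
$$p_t\le c/t\qquad\text{for all }t. \tag{1}$$
They describe this condition (their Definition 6) as equivalent to logarithmic regret, and use MOSS-anytime (Degenne and Perchet, 2016) as the sampling policy.

With noiseless rewards, a deterministic policy has $p_t\in\{0,1\}$, so (1) fails if the policy keeps exploring. In this work, we ask whether *reward noise* spreads exploration evenly enough to give (1).

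For Bernoulli rewards it does not, and the mechanism is simple. An inferior arm has about $\log t$ observations, so it has few possible states. Each state fixes a date at which the arm's index reaches the best mean. The noise of the best arm blurs this date by only about $\sqrt t$ rounds. Exploration therefore concentrates on a thin set of rounds determined by the instance.

**Contributions.** We make three contributions. First, we prove a $t^{-1/2}$ barrier for a class of deterministic policies that includes UCB, KL-UCB, MOSS-anytime and IMED. Second, as our main result, we determine the exact decay exponent of $p_t$ for MOSS-anytime and locate the threshold for (1). Third, we construct a policy that satisfies (1) with the smallest possible asymptotic constant throughout the nonstationary model of Cho et al.

**Outline.** Section 2 discusses related work and Section 3 fixes the setting. Section 4 treats deterministic policies, and Section 5 gives the randomized policy. Section 6 works through examples. All proofs are in the Appendix.

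## 2 Related Work

Our results connect to (i) good arm identification, (ii) last-iterate guarantees, and (iii) the trajectories of index policies.

**Good Arm Identification.** Kano et al. (2019) introduced GAI and sampled with an upper confidence bound. Cho et al. (2025) use (1) to bound the inferior pulls made before a random stopping time. We show that MOSS-anytime violates this hypothesis on Bernoulli arms, which are their worst-case instances. This does not contradict their limiting formula for the stopping time, but for MOSS-anytime that formula needs a different argument.

**Last-Iterate Guarantees.** The strongest bound of the form (1) that we know in the literature for unknown gaps is due to Zhan et al. (2025). Under i.i.d. losses, they show that the randomized policy Tsallis-INF selects each inferior arm with probability $O(K^4\Delta^{-8}\log^4(2K)/t)$, where $\Delta$ is the smallest gap. Theorem 3 obtains the optimal constant for a different policy and allows nonstationary rewards. Liu et al. (2024) show that optimistic policies fail a high-probability guarantee that is uniform in time, because they never stop exploring. That argument does not bear on (1), which permits infinitely many inferior pulls.

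**Trajectories of Index Policies.** The closest negative result is that of Boone (2023), who shows that index policies pull inferior arms in bursts, unlike Thompson sampling and MED. Bursts concern what happens after an exploration episode starts, whereas we study when episodes start. The burst lengths of MOSS-anytime have geometric tails and are compatible with (1). Our bound on them uses the drift that Boone computed for UCB. We know of no earlier result on the exponent of $p_t$ for index policies with noisy rewards.

## 3 Problem Formulation

There are $K\ge2$ arms. In round $t$ the learner selects $A_t$ and observes $X_t\in[0,1]$. As in Cho et al. (2025), $\mathcal P(\boldsymbol\mu)$ is the class of reward processes with $\mathbb E[X_t\mid A_t=a,\mathcal F_{t-1}]=\mu_a$. We assume $\boldsymbol\mu\in(0,1)^K$ has a unique best arm, labeled $1$. We write $\Delta=\min_{a\ne1}(\mu_1-\mu_a)$, and $d$ denotes the Bernoulli KL divergence.

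Let $N_a(t)$ be the number of pulls of arm $a$ in rounds $1,\dots,t$. The arm's *count* in round $t$ is $N_a(t-1)$. Let $S_a(n)$ and $Y_a(n)$ be the sum and the mean of its first $n$ rewards. In an *i.i.d. instance*, the rewards of arm $a$ are read from a sequence $X_{a,1},X_{a,2},\dots$ with law $\nu_a$, and all these variables are independent.

We study sampling policies before any arm is labeled and removed. At error level $\delta$, the tests of Cho et al. issue no label in the first $c\log(1/\delta)$ rounds. For small $\delta$, therefore, $p_t$ is exactly the risk of participant $t$ in their procedure.

**Definition 1 (Error Exponent).** The error exponent of a policy on an instance is
$$\beta=-\limsup_{t\to\infty}\frac{\log p_t}{\log t}.$$

Condition (1) requires $\beta\ge1$. We call a policy *consistent* if, on every Bernoulli instance with a unique best arm, its expected number of inferior pulls by round $t$ is $o(t^\eta)$ for all $\eta>0$.

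## 4 Per-Round Errors of Deterministic Policies

We first give a barrier for a broad class of policies, and then the exact exponent for MOSS-anytime.

### 4.1 A Square-Root Barrier

**Definition 2 (Deterministic Interval Policy).** A policy for Bernoulli arms is a deterministic interval policy if:

1. $A_t$ is a fixed function $\phi$ of the current counts and reward sums.
2. There is an integer $r$ such that, for each arm $a$ and any fixed values of the counts and the other arms' sums, the values of arm $a$'s sum for which $\phi=a$ form at most $r$ intervals of integers.

The counts determine $t$, so $\phi$ may depend on time arbitrarily. With fixed tie-breaking, UCB, KL-UCB, MOSS-anytime and IMED satisfy the definition with $r=1$, because raising the reward sum of the selected arm keeps it selected.

**Theorem 1 (Square-Root Barrier).** For every consistent deterministic interval policy, there is a Lebesgue-null set $\mathcal X\subset(0,1)$ such that $\beta\le1/2$ on every Bernoulli instance whose best mean lies outside $\mathcal X$.

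A policy that satisfies (1) on all Bernoulli instances is consistent. Hence no deterministic interval policy does so, whatever its confidence bounds or tuning.

### 4.2 The Exact Exponent of MOSS-anytime

Fix $\alpha>0$ and put $\rho=(1+\alpha)/2$. Define
$$b(n,s)=\sqrt{\frac{\rho\log_+(s/(Kn))}{n}},\qquad U_a(n,s)=Y_a(n)+b(n,s),$$
where $\log_+=\max(\log,0)$. After pulling each arm once, MOSS-anytime selects in round $s$ an arm maximizing $U_a(N_a(s-1),s)$, with fixed tie-breaking.

**Definition 3 (Atomic Variance Proxy).** For a sub-probability measure $\kappa$ on $[0,1]$, let
$$v(\kappa)=\sup_{\lambda>0}\frac{2}{\lambda^2}\log_+\int e^{\lambda(\mu_1-y)}\,\kappa(dy)\in[0,\infty].$$
The atomic variance proxy of an i.i.d. instance is $v=\max_{a\ne1}v(\nu_a^{\rm at})$, where $\nu_a^{\rm at}$ is the atomic part of $\nu_a$, not renormalized.

**Theorem 2 (Exact Exponent and Threshold).** Consider an i.i.d. instance in which $\nu_1$ is not a point mass and no inferior arm has a singular continuous component. Then MOSS-anytime has
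$$\beta=\min\left\{1,\ \frac12+\frac{\rho}{2v}\right\},\tag{2}$$
with $\rho/0=\infty$ and $\rho/\infty=0$. Moreover, condition (1) holds if $v<\rho$ and fails if $v>\rho$.

If singular continuous components are allowed, $\beta$ lies between $1/2$ and the right side of (2).

If an inferior arm is purely atomic, Jensen's inequality gives $v=\infty$. Thus $\beta=1/2$ on *every* Bernoulli instance, and Theorem 1 is sharp. MOSS-anytime has logarithmic regret on all these instances, so regret cannot distinguish the regimes of (2).

The two terms of $1/2+\rho/(2v)$ have separate sources. The first comes from the window of about $\sqrt t$ rounds created by the best arm's noise. The second is the large-deviation cost of an inferior arm returning only atoms until round $t$. A single draw from a bounded density is enough to smooth the date of the next pull.

## 5 A Sampling Rule with Optimal Per-Round Error

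### 5.1 Paced Exploration

Algorithm 1 explores slightly faster than the Lai–Robbins rate. This surplus makes it very unlikely that an arm ever needs to be explored urgently.

> **Algorithm 1: Paced Exploration**
>
> Choose $t_0\ge3$ such that $t\ge2K\log^3t$ for all $t\ge t_0$. Sample in rotation before round $t_0$. In round $t\ge t_0$, with current counts $N_a$ and empirical means $\hat\mu_a$:
>
> 1. Let the leader $J_t$ maximize $\hat\mu_a$ among arms with $N_a\ge\log^2t$.
> 2. For $a\ne J_t$, set $D_a=d(\hat\mu_a,\hat\mu_{J_t})$ if $\hat\mu_a<\hat\mu_{J_t}$, and $D_a=0$ otherwise.
> 3. Select $a\neq J_t$ with probability
> $$\pi_t(a)=\frac1t\cdot\begin{cases}\log^3t,&N_aD_a<\log t,\\ \min\{\log^3t,\ (1+(\log t)^{-1/4})/D_a\},&\text{otherwise.}\end{cases}$$
> 4. Select $J_t$ with the remaining probability, which is at least $1/2$.

The ingredients are classical. Choosing the leader among well-sampled arms goes back to Lai and Robbins (1985). Exploring at rate $1/t$ comes from $\varepsilon_t$-greedy (Auer et al., 2002), and the test $N_aD_a<\log t$ from DMED (Honda and Takemura, 2010).

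### 5.2 Theoretical Guarantees

**Theorem 3 (Minimax Optimal Per-Round Error).** For every $\boldsymbol\mu$ and $a\ne1$, Algorithm 1 satisfies
$$\sup_{P\in\mathcal P(\boldsymbol\mu)}\left|\,t\,\mathbb P_P(A_t=a)-\frac1{d(\mu_a,\mu_1)}\right|=O\big((\log t)^{-1/4}\big).$$
Conversely, every consistent policy has $\limsup_t t\,p_t\ge\sum_{a\ne1}1/d(\mu_a,\mu_1)$ on the Bernoulli instance with means $\boldsymbol\mu$.

The hypothesis of Cho et al. can therefore be met throughout their model, even when the reward laws react to the history.

## 6 Examples

**Zero-inflated rewards.** Let $K=2$ and $\nu_2=q\delta_0+(1-q)\,\mathrm{Unif}[0,1]$, and let $\nu_1$ be nondegenerate with $\mu_1>1/2$. Maximizing over $\lambda$ gives $v=\mu_1^2/(2\log(1/q))$. Hence
$$\beta=\min\{1,\ 1/2+\rho\log(1/q)/\mu_1^2\}.$$
Every exponent in $[1/2,1]$ occurs. The threshold for (1) is $q=e^{-\mu_1^2/(1+\alpha)}$, which is about $0.71$ for $\mu_1=0.6$ and $\alpha=0.05$.

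**The synthetic instances of Cho et al.** These have $\mu_1=0.6$ and $\rho=0.525$. Their Bernoulli arms give $\beta=1/2$. Their Bernoulli–uniform mixtures have atomic mass $1/2$, so $v\le0.36/(2\log2)<0.26$ and (1) holds. The two families lie on opposite sides of the threshold.

## 7 Conclusions and Future Directions

We showed that (i) deterministic monotone index policies cannot spread exploration evenly on Bernoulli bandits, (ii) for MOSS-anytime the unevenness is an explicit function of the reward atoms, and (iii) randomization gives the optimal per-round rate under mean stationarity alone. Two cases of Theorem 2 remain open: whether (1) holds at $v=\rho$, where we prove only $\beta=1$, and the exact exponent for singular continuous rewards.

## References

- Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
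- Boone, V. (2023). The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437.
- Cho, B., Meier, D., Gan, K., and Kallus, N. (2025). Reward maximization for pure exploration: minimax optimal good arm identification for nonparametric multi-armed bandits. *AISTATS*. arXiv:2410.15564.
- Degenne, R., and Perchet, V. (2016). Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*.
- Honda, J., and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., and Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning* 108.
- Lai, T. L., and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Liu, J., Li, Y., Wang, R., and Yang, L. F. (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711.
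- Zhan, J., Han, Y., and Zhang, Z. (2025). Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819.

# Appendix

## A Proofs

Positive constants $c,C$ may change between lines. They may depend on the instance and on fixed parameters, but not on time or sample size. Times $t$ and $T$ are taken sufficiently large, and $\ell=\log t$.

### A.1 Preliminary Lemma

Suppose a law is written as $\nu=\kappa+f\,dy$, with $\kappa\ge0$ and $f\ge0$ bounded. We generate each sample with a label, *smooth* if it comes from $f$ and *rough* otherwise. Parts (a) and (b) below are standard random walk estimates.

**Lemma 1.** Let $X_i$ be i.i.d. with a nondegenerate law $\nu$ on $[0,1]$ and mean $\mu$. Put $\Sigma_n=\sum_{i\le n}(X_i-\mu)$.

(a) $\mathbb P(\Sigma_n\in[x,x+1])\le Cn^{-1/2}e^{-cx^2/n}$.

(b) For fixed $D\geq 0$, $\mathbb P(\Sigma_i\le Di/\sqrt n\text{ for all }i\le n)\le C/\sqrt n$.

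(c) Restricted to the event that one of the first $n$ samples is smooth, the law of $\Sigma_n$ has a density bounded by $Cn^{-1/2}e^{-cx^2/n}$.

*Proof.* (a) The Berry–Esseen theorem gives the bound $C/\sqrt n$ uniformly in $x$. If $|x|\ge2$, one half of the walk must have absolute sum at least $|x|/4$. Apply Hoeffding's inequality to that half and the uniform bound to the other.

(b) Let $Q_i=Di/\sqrt n-\Sigma_i$ and $r_k=\mathbb P(Q_1,\dots,Q_k\ge0)$. By time reversal, $r_k=\mathbb P(Q_k=\max_{0\le i\le k}Q_i)$. From such a record, the next step raises the maximum by at least $\mathbb E(\mu-X_1)^+>0$ in expectation. Since $r_k$ is nonincreasing, Doob's inequality gives
$$cn\,r_n\le\mathbb E\max_{0\le i\le n}Q_i\le(D+1)\sqrt n.$$

(c) We may assume $q=\kappa([0,1])<1$. The first smooth sample has position $k$ with probability at most $q^{k-1}$. Given $k$, that sample has a bounded density and the later samples are i.i.d. with law $\nu$. For $k\le n/2$, part (a) bounds the conditional density of $\Sigma_n$ by
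$$Cn^{-1/2}e^{-c(|x|-k)_+^2/n}\le Cn^{-1/2}e^{-cx^2/(2n)}e^{ck}.$$
Decrease $c$ until $qe^c<1$, and sum over $k$. Positions $k>n/2$ contribute at most $Ce^{-cn}$, which is absorbed because $|x|\le n$. ∎

### A.2 Proof of Theorem 1

**Proof Outline.** We construct a sparse deterministic set of rounds that almost surely contains infinitely many inferior pulls. It suffices to treat best arm $1$ and take a union of $K$ null sets. Fix a rational $\eta\in(0,1/4)$, and let $T$ range over powers of two.

**Step 1: A sparse set of rounds.** A *side state* $z$ lists the counts and sums of arms $2,\dots,K$. Consider those with total count $|z|\le T^\eta$. There are at most $T^{2K\eta}$ of them. In a round $t\in(T/4,2T]$ with side state $z$, arm 1 has count $m=t-1-|z|\ge T/5$.

For $x\in(0,1)$, view $\mathbf 1\{\phi=1\}$ as a function of arm 1's sum $S\in\{0,\dots,m\}$, restricted to $|S-mx|\le T^{1/2+\eta}$. Call $t$ *ambiguous* for $z$ if this function is not constant, and *forced* for $z$ if it is identically zero.

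The unrestricted function changes value at most $2r$ times. A given pair $(z,t)$ is therefore ambiguous for a set of $x$ of measure at most $20rT^{\eta-1/2}$. So the number of ambiguous pairs has integral at most $40rT^{1/2+(2K+1)\eta}$ over $x$. By Markov's inequality and Borel–Cantelli, for almost every $x$ this number is eventually at most $T^{1/2+(2K+2)\eta}$. Assume that $x=\mu_1$ has this property for every rational $\eta$.

Let $D=\lfloor T^{1-\eta}/4\rfloor$. Let $B_T$ consist of the rounds $t\in(T/2,2T]$ such that, for some $z$, either $t$ is ambiguous, or $t$ is forced and none of the preceding $D$ rounds is forced. For each $z$ there are $O(T^\eta)$ rounds of the second kind. Hence
$$|B_T|\le2T^{1/2+(2K+2)\eta}.$$

**Step 2: The policy explores in this set.** Almost surely, for all large $T$, there are at most $T^\eta$ inferior pulls by round $2T$, and $|S_1(m)-m\mu_1|\le T^{1/2+\eta}$ for all $m\le2T$. This follows from Borel–Cantelli, using consistency with Markov's inequality for the first statement and Hoeffding's inequality for the second.

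For such a $T$, suppose an inferior pull occurs in $(T,2T]$. Step back to the previous inferior pull as long as it is at most $D$ rounds earlier. After at most $T^\eta$ steps, we reach an inferior pull at a round $u>3T/4$ that is preceded by $D$ pulls of arm 1. Rounds $u-D,\dots,u$ share one side state. For this state, none of $u-D,\dots,u-1$ is forced, and $u$ is forced or ambiguous. Thus $u\in B_T$.

**Step 3: Conclusion.** Arm 2 is almost surely pulled infinitely often. Indeed, the event that it is pulled exactly $n$ times involves only its first $n$ rewards and the other arms' rewards. If this event had positive probability, it would keep positive probability after raising $\mu_2$ into $(\mu_1,1)$, contradicting consistency.

By Step 2, $\sum_T\sum_{t\in B_T}p_t=\infty$. If $p_t=O(t^{-1/2-\varepsilon})$ for some $\varepsilon>0$, this sum would converge for $\eta<\varepsilon/(2K+2)$. Therefore $\beta\le1/2$. ∎

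### A.3 Proof of Theorem 2: Lower Bound on $p_t$

Every arm is pulled infinitely often. Otherwise its index would diverge, whereas infinitely often the selected arm has the largest count and hence index at most $1+o(1)$. Thus $\sum_tp_t=\infty$ and $\beta\le1$.

It remains to show that $\beta\le1/2+\rho/(2w)$ whenever $0<w<v(\nu_a^{\rm at})$ for some $a\ne1$.

**Step 1: An atomic history.** There are $\lambda>0$ and a finite set $F$ of atoms with
$$\sum_{y\in F}\nu_a(\{y\})e^{\lambda(\mu_1-y)}>e^{w\lambda^2/2}.$$
Let $q$ be the probability vector proportional to the summands. Put $x=\sum_yq(y)(\mu_1-y)$ and $h=\sum_yq(y)\log\frac{q(y)}{\nu_a(\{y\})}$. Then $0\le h<\lambda x-w\lambda^2/2$, so $x>0$ and $h<x^2/(2w)$. Perturb $q$ to have rational entries while keeping these last two inequalities.

Let $n\to\infty$ through multiples of a common denominator, and set $T=Kn\,e^{nx^2/\rho}$. Let $\mathcal H$ be the event that the first $n$ rewards of arm $a$ have empirical law $q$ and that $Y_a(k)\ge\mu_1-x$ for all $k\le n$.

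The first requirement has probability at least $(n+1)^{-|F|}e^{-nh}$, by the method of types. Every sequence meeting it has a cyclic shift meeting the second, obtained by starting after a minimum of the centered partial sums. Hence
$$\mathbb P(\mathcal H)\ge n^{-1}(n+1)^{-|F|}e^{-nh}\ge T^{-\rho/(2w)-o(1)}.$$
On $\mathcal H$ we have $U_a(n,T)=\mu_1$. Note that $n$ is of order $\log T$.

**Step 2: The other arms.** By the law of the iterated logarithm, for a large constant $B$ the event
$$\mathcal Q=\Big\{|Y_{a'}(m)-\mu_{a'}|\le B\sqrt{\log\log(m+2)/m}\ \text{ for all }a'\ne a,\ m\ge1\Big\}$$
has probability at least $1/2$. It is independent of $\mathcal H$. Fix $\theta\in(0,1/4)$. On $\mathcal Q$, for large $s$ and all $m\le s$,
$$U_1(m,s)\ge\mu_1-s^{\theta-1/2}.\tag{3}$$
Indeed, for $m\le s^{1-\theta}$ the bonus exceeds the deviation, and for larger $m$ the deviation is below $s^{\theta-1/2}$.

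**Step 3: A narrow window.** Let $T_\pm=T\pm T^{1/2+2\theta}$, and work on $\mathcal H\cap\mathcal Q$. For $n\le s\le T_-$,
$$\mu_1-U_a(n,s)=x-b(n,s)\ge\frac{x^2-b(n,s)^2}{2x}\ge c\,\frac{\log(T/s)}{\log T}>s^{\theta-1/2}.$$
The last inequality is checked separately on $[n,\sqrt T]$, $[\sqrt T,T/2]$ and $[T/2,T_-]$. By (3), arm $a$ has at most $n$ pulls by time $T_-$. Each other inferior arm has at most $\sqrt T+1$ pulls by time $T_+$, because at counts above $\sqrt T$ its index is its mean plus $o(1)$.

Suppose all rounds in $(T_-,T_+]$ select arm 1. In round $s=\lfloor T_+\rfloor$, arm 1 then has count at least $s/2$, zero bonus, and index at most $\mu_1+T^{\theta-1/2}$. Arm $a$ has some count $k\le n$, and its index is
$$U_a(k,s)\ge U_a(n,s)\ge\mu_1+cT^{2\theta-1/2}/\log T.$$
This is a contradiction. Therefore $\sum_{T_-<s\le T_+}p_s\ge\mathbb P(\mathcal H)/2$, and some round in the window has
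$$p_s\ge T^{-1/2-2\theta-\rho/(2w)-o(1)}.$$
Letting $\theta\downarrow0$ proves the claim. ∎

### A.4 Proof of Theorem 2: Upper Bound on $p_t$

**Proposition 1.** Let $\nu_1$ be nondegenerate. Suppose that for every $a\ne1$ we have $\nu_a=\kappa_a+f_a\,dy$ as in Section A.1, with $v(\kappa_a)\le w\in(0,\infty]$. Then
$$p_t\le C/t+\ell^{C}\,t^{-1/2-\rho/(2w)}.$$

We first deduce the theorem. Taking $f_a=0$ and $w=\infty$ gives $\beta\ge1/2$ for all laws, which settles the case $v=\infty$.

Otherwise every inferior arm has atomic mass below one. Let $g_a$ be the density of the remainder. Take $f_a=\min(g_a,k)$ and $\kappa_a=\nu_a^{\rm at}+(g_a-k)_+\,dy$. For large $k$, the mass of $\kappa_a$ is at most some fixed $q<1$. The expression maximized in Definition 3 then vanishes for $\lambda\le\log(1/q)$. It is always at most $2/\lambda$, and it converges uniformly on compact subsets of $(0,\infty)$ as $k\to\infty$. Hence $v(\kappa_a)\to v(\nu_a^{\rm at})$, and Proposition 1 applies with every $w>v$.

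Together with Section A.3, this proves (2). If $v<\rho$, choosing $w\in(v,\rho)$ gives (1). If $v>\rho$, then $\beta<1$ and (1) fails.

**Proof Outline.** An exploration episode starts only when an inferior index is close to the index of arm 1. We first remove close encounters involving a rough history, and coincidences of two encounters. What remains is an isolated first passage followed by a short burst, which we bound without logarithmic loss.

**Step 1: Localization.** Let $\varepsilon=\Delta/4$. Take $M=\lceil C_0\ell\rceil$, with $C_0$ so large that $b(n,t)\le\varepsilon$ for $n\ge M$ and the event
$$G_0=\{|Y_a(n)-\mu_a|\le\varepsilon\text{ for all }a\text{ and }n\ge M\}$$
has probability at least $1-1/t$.

Let $Z$ be the least integer $z>K$ such that $U_1(n,z)\ge\mu_1-\varepsilon$ for all $n<M$. It depends only on the first $M$ rewards of arm 1. By Hoeffding's inequality,
$$\mathbb P(Z>z)\le\sum_ne^{-2n\varepsilon^2}(Kn/z)^{2\rho}\le Cz^{-2\rho}.$$
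Since $2\rho>1$, there is $\eta\in(0,1)$ with $\mathbb EZ^{1+\eta}\le C$. Fix $\gamma\in(1/(2\rho),1)$, put $V=Y_1(t)$, and let
$$G=G_0\cap\{Z\le t^\gamma\}\cap\{|V-\mu_1|\le1/\ell\}.$$
Then $\mathbb P(G^c)\le C/t$.

On $G$, arm 1 has index at least $\mu_1-\varepsilon$ in rounds $[Z,t]$. An inferior arm can therefore be selected in those rounds only at a count below $M$. So $[Z,t]$ contains fewer than $KM$ inferior pulls, and
$$s-N_1(s)\le Z+KM\qquad(s\le t).\tag{4}$$

Let $L=2\lceil\ell^2\rceil$, $I=[t-3L,t]$ and $\mathcal N=\{n:\rho\ell/2\le n<M\}$. On $G$, throughout $I$, arm 1 has zero bonus and its index is within $C(Z+\ell^2)/t$ of $V$. For $s\in I$ and real $n\in[\rho\ell/2,M]$, direct computation gives
$$c\le b\le C,\qquad 0\le\partial_sb\le\frac C{t\ell},\qquad-\partial_nb\ge\frac c\ell,\qquad\partial_n(nb)\le\frac b2.\tag{5}$$

Put $W_{a,n}=U_a(n,t)$ and $R=C_1(Z+\ell^2)$, with $C_1$ large. For $a\ne1$ and $n\in\mathcal N$, call the pair $(a,n)$ *close* if $|W_{a,n}-V|\le R/t$. We use the following fact.

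> $(*)$ On $G$, if arm $a\ne1$ has count $n$ in two rounds $s<s'$ of $I$, with $A_s=1$ and $A_{s'}=a$, then $(a,n)$ is close.

Indeed, $n<M$, and $U_a(n,s)\le1$ forces $n\ge\rho\ell/2$. The index of $a$ is at most that of arm 1 in round $s$, and at least that of arm 1 in round $s'$. By (5), both values of the index of $a$ are within $C\ell/t$ of $W_{a,n}$.

**Step 2: Removing three events.** Call $(a,n)$ *smooth* if one of the first $n$ rewards of $a$ is smooth, and *rough* otherwise. We need two estimates.

- **(A)** Condition on the first $M$ rewards of arm 1 and on all other arms. By Lemma 1(a), $V$ lies in a given interval of length $r/t$, with $r\ge1$, with probability at most $Cr/\sqrt t$.
- **(B)** By Lemma 1(c), the measure $\sum_{n\in\mathcal N}\mathbb P((a,n)\text{ smooth},\ W_{a,n}\in\cdot)$ has density at most
$$\sum_{n\in\mathcal N}C\sqrt n\,e^{-cn(x-\mu_a-b(n,t))^2}\le C\ell.$$
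The last step holds because the values $b(n,t)$ are $c/\ell$-separated, by (5).

*Event $E_1$: $G$ holds and some rough pair is close.* Such a pair has $\mu_1-Y_a(n)\ge x:=b(n,t)-2/\ell>0$, and $nx^2\ge\rho\log(t/(KM))-C$. Since $v(\kappa_a)\le w$, Chernoff's bound gives
$$\mathbb P\big((a,n)\text{ rough},\ \mu_1-Y_a(n)\ge x\big)\le e^{-nx^2/(2w)}\le C(\ell/t)^{\rho/(2w)}.$$
Apply (A), use $\mathbb ER\le C\ell^2$, and sum over pairs. This gives $\mathbb P(E_1)\le\ell^Ct^{-1/2-\rho/(2w)}$.

*Event $E_2$: two distinct smooth pairs $(a,n)$ and $(a',n')$ are close.* If $a'\ne a$, then $|W_{a',n'}-V|\le R/t$. If $a'=a$, order the pairs so that $n'>n$. Then
$$\left|\frac{n'W_{a,n'}-nW_{a,n}}{n'-n}-V\right|\le\frac{2MR}t.$$
In both cases we obtain an event that does not involve the first $n$ rewards of $a$. By (A), its probability given $Z$ is at most $\min\{1,C\ell R/\sqrt t\}\le(C\ell R/\sqrt t)^\eta$. Given everything except those $n$ rewards and their labels, (B) shows that $(a,n)$ is smooth and close with probability at most $C\ell R/t$. Thus
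$$\mathbb P(E_2)\le\ell^C\,t^{-1-\eta/2}\,\mathbb ER^{1+\eta}=o(1/t).$$

*Event $E_3$: some smooth pair is close and has $Y_a(n)<\mu_a-\varepsilon$.* With this restriction on $Y_a(n)$, Lemma 1(c) bounds the density of $W_{a,n}$ by $C\sqrt n\,e^{-cn\varepsilon^2}\le t^{-c}$. Hence $\mathbb P(E_3)=o(1/t)$.

**Step 3: The burst.** Work on $G\setminus(E_1\cup E_2\cup E_3)$, where at most one pair is close, and suppose $A_t\ne1$. Let $u$ be the first round of the run of inferior pulls containing $t$. Write $j=t-u<KM$, $a=A_u$ and $n=N_a(u-1)$. By $(*)$, $(a,n)$ is close. It is therefore smooth, with $Y_a(n)\ge\mu_a-\varepsilon$ and $|W_{a,n}-\mu_1|\le2/\ell$.

The first pull of any other inferior arm in $[u,t]$ would give a second close pair, by $(*)$. So would the start of any run of inferior pulls meeting $[u-L,u-1]$. Hence rounds $u-L,\dots,u-1$ select arm 1, and rounds $u,\dots,t$ select arm $a$.

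Since $A_t=a$, we have $W_{a,n+j}\ge V-R/t\ge W_{a,n}-2R/t$. For $j\ge1$, the last inequality in (5) gives
$$\sum_{i=1}^jX_{a,n+i}\ge jW_{a,n}-\frac j2\,b(n,t)-\frac{2MR}t=\frac j2\big(W_{a,n}+Y_a(n)\big)-o(1)\ge j(\mu_a+\varepsilon).$$
Include the labels of observed rewards in the history. Given $\mathcal F_{u-1}$, such a large sum has probability at most $e^{-2j\varepsilon^2}$.

For deterministic $a$ and $u$, put $s=u-L-1$. Let $\mathcal B\in\mathcal F_s$ be the event that

- $n=N_a(s)$ lies in $\mathcal N$ and $(a,n)$ is smooth,
- $|W_{a,n}-\mu_1|\le2/\ell$, and
- $m=N_1(s)\ge t/2$.

Let $\mathcal D_{a,u}=\mathcal B\cap\{A_{u-L}=\dots=A_{u-1}=1,\ A_u=a\}$, which lies in $\mathcal F_{u-1}$. We have shown that
$$p_t\le\frac Ct+\mathbb P(E_1)+\sum_{a\ne1}\ \sum_{0\le j<KM}e^{-2j\varepsilon^2}\,\mathbb P(\mathcal D_{a,t-j}).\tag{6}$$

**Step 4: The first passage.** It remains to prove $\mathbb P(\mathcal D_{a,u})\le C/t$. For $0\le i\le L$, let
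$$H_i=S_1(m+i)-(m+i)\,U_a(n,s+1+i).$$
On $\mathcal D_{a,u}$ we have $H_i\ge0$ for $i<L$, and $H_L\le0$.

Write $H_i=H_0+\Sigma_i+e_i$. Here $\Sigma_i$ is the centered sum of the next $i$ rewards of arm 1, which are independent of $\mathcal F_s$, and $e_i$ is $\mathcal F_s$-measurable. On $\mathcal B$, (5) gives
$$|e_i-e_{i-1}|\le|\mu_1-U_a(n,s+i)|+t\,|b(n,s+1+i)-b(n,s+i)|\le C/\ell.$$
With $H=H_0+e_L$, the event $\mathcal D_{a,u}$ therefore implies
$$H+\Sigma_L\in[-2,0],\qquad\Sigma_L-\Sigma_{L-i}\le Ci/\ell\quad(1\le i\le L/2).\tag{7}$$

On $G\cap\mathcal B$, (4) and (5) give $H=S_1(s)-sW_{a,n}+O(Z+\ell)$. Let $\mathcal J$ be any interval of length $\ell$. Then $H\in\mathcal J$ confines $W_{a,n}$ to an interval of length $C(Z+\ell)/t$ determined by the rewards of arm 1. By (B),
$$\mathbb P(\mathcal B,\ H\in\mathcal J)\le C\ell\,\mathbb E(Z+\ell)/t+\mathbb P(G^c)\le C\ell^2/t.$$

Now condition on the last $L/2$ increments of $\Sigma$, and let $y$ be their sum. Partition the values of $H+y$ into intervals $[k\ell,(k+1)\ell)$, and apply Lemma 1(a) to $\Sigma_{L/2}$. The conditional probability of $\mathcal B$ together with the first condition in (7) is at most
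$$\sum_{k\in\mathbb Z}\frac{C\ell^2}t\cdot\frac C\ell\,e^{-ck^2}\le\frac{C\ell}t.$$
The second condition in (7) involves only the last $L/2$ increments. By Lemma 1(b), applied to them in reverse order, it has probability at most $C/\ell$. Hence $\mathbb P(\mathcal D_{a,u})\le C/t$, and (6) proves Proposition 1. ∎

### A.5 Proof of Theorem 3

In this section, constants depend only on $\boldsymbol\mu$. Two standard bounds hold for every $P\in\mathcal P(\boldsymbol\mu)$.

- **(C)** For $x\le\mu_a$, the probability that arm $a$ receives at least $n$ pulls and $Y_a(n)\le x$ is at most $e^{-nd(x,\mu_a)}\le e^{-2n(x-\mu_a)^2}$. The upper tail is symmetric. This is the supermartingale Chernoff bound, since convexity bounds each conditional moment generating function by the Bernoulli one.
- **(D)** Fix a set of rounds, $\Lambda>0$ and $\theta\in(0,1)$. The probability that $\sum_s\pi_s(a)\ge\Lambda$ over these rounds, while $a$ is selected at most $(1-\theta)\Lambda$ times in them, is at most $e^{-\theta^2\Lambda/2}$. This follows from the supermartingale with factors $\exp\{-\theta\mathbf 1[A_s=a]+(1-e^{-\theta})\pi_s(a)\}$.

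**Step 1: The leader.** We show that
$$\mathbb P(J_t\ne1)\le Ct^{-1-c}.\tag{8}$$
By (C), outside probability $Ce^{-c\ell^2}$, all empirical means based on at least $\log^2(t/2)$ rewards are accurate to $\Delta/4$. In each round $s\in[t/2,t]$, arm 1 then leads if its count is at least $\log^2s$. Any other leader has empirical mean at most $y=\mu_1-\Delta/2$.

Next, exclude the event that $Y_1(n)<y$ and $n\,d(Y_1(n),y)\ge\log(t/2)$ for some $n$. This requires $n\ge c\ell$, because $d(0,y)<\infty$. For $x\le y$ we have $d(x,\mu_1)\ge d(x,y)+d(y,\mu_1)$. So by (C), the event has probability at most
$$\sum_{n\ge c\ell}\frac2t\,e^{-nd(y,\mu_1)}\le Ct^{-1-c}.$$

On what remains, in every round $s\in[t/2,t)$, arm 1 either leads or has $N_1D_1<\log s$. Thus $\pi_s(1)\ge(\log^3s)/s$. By (D), $N_1(t-1)\ge\ell^2$ outside probability $e^{-c\ell^3}$, and then $J_t=1$. This proves (8).

**Step 2: Accurate estimates.** Fix $a\ne1$. Put $d_a=d(\mu_a,\mu_1)$, $\eta=\ell^{-1/4}$, $t_1=t^{\eta/16}$ and $t_2=t^{\eta/8}$. Let $C_0=d(0,(1+\mu_1)/2)$ and $c_0=1/(40C_0)$, and let $c_1$ be a small constant. By (8) and (C), the following hold outside probability $Ce^{-c\ell^{1/4}}$:

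- $J_s=1$ for all $s\ge t_1$.
- Every empirical mean based on at least $c_0\eta\ell$ rewards is accurate to $c_1\eta$.

For $s\ge t_1$, arm 1 has count at least $\log^2t_1\ge c_0\eta\ell$. Hence $D_a\le C_0$ and $\pi_s(a)\ge1/(C_0s)$. These probabilities sum to at least $2c_0\eta\ell$ over $[t_1,t_2)$. By (D), arm $a$ has at least $c_0\eta\ell$ rewards before time $t_2$, outside probability $e^{-c\eta\ell}$. If $c_1$ is small enough, it follows that $|D_a/d_a-1|\le\eta/8$ in all rounds of $[t_2,t]$.

**Step 3: The surplus.** In those rounds, $\pi_s(a)\ge(1+\eta)/((1+\eta/8)d_as)$. Apply (D) on $[t_2,t)$ with $\theta=\eta/8$. Outside a further probability $e^{-c\eta^2\ell}$, in round $t$ we have
$$N_aD_a\ge\frac{(1+\eta)(1-\eta/8)^2}{1+\eta/8}\big((1-\eta/8)\ell-1\big)=\big(1+\eta/2+O(\eta^2)\big)\ell\ge\ell.$$
The second case of Algorithm 1 therefore applies, and $t\pi_t(a)=1/d_a+O(\eta)$.

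On the exceptional event, $t\pi_t(a)\le\ell^3+t\,\mathbf 1[J_t\ne1]$. By (8), this event contributes $O(\ell^3e^{-c\ell^{1/4}}+t^{-c})=o(\eta)$ to the expectation. This proves the first claim.

**Step 4: The converse.** Lai and Robbins (1985) show that a consistent policy satisfies $\liminf_t\mathbb EN_a(t)/\log t\ge1/d_a$ for each inferior arm of a Bernoulli instance. Since $\sum_{s\le t}p_s=\sum_{a\ne1}\mathbb EN_a(t)$, we obtain $\limsup_tt\,p_t\ge\sum_{a\ne1}1/d_a$. ∎
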